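# The Gradient Complexity of Parameter-Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation stochastic convex optimization requires when the distance to optimality $R^\star$ is only known to lie in $[1,\rho]$. Methods that evaluate one gradient per sample must lose a $\sqrt{\ln\ln\rho}$ factor against tuned stochastic gradient descent. Lawrence et al. removed this factor from the sample complexity using exact regularized empirical risk minimization, suggesting that adaptivity is free in samples but not in computation. We show that it is free in both.

With **two** gradient evaluations for each of $n$ samples, the optimal suboptimality for $L$-Lipschitz Euclidean problems at confidence $1-\delta$ is
$$
\Theta\left(LR^\star\left(\sqrt{\frac{\ln(1/\delta)}{n}}+\frac{\ln\ln\rho}{n}\right)\right)
$$
whenever this is below the trivial bound $LR^\star$. Thus the cost of not knowing $R^\star$ moves to a lower-order term. For constant $\delta$ and $\rho\le\exp(n^{O(1)})$, we attain the known-parameter rate in linear time. The upper bounds need no smoothness, extend to general norms, and tolerate a loose estimate of the Lipschitz constant.

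## 1 Introduction

Tuning a learning rate consumes both data and computation. The theory of parameter-free optimization asks how much of each is necessary. Its benchmark is stochastic gradient descent (SGD) on an $L$-Lipschitz convex problem. Given the distance to optimality $R^\star$, SGD reaches suboptimality $\varepsilon LR^\star$ using $O(\varepsilon^{-2})$ samples and as many gradient evaluations. Both counts are optimal [17].

Now suppose we only know that $R^\star\in[1,\rho]$, and want the same accuracy with constant probability. Carmon and Hinder [7, Theorem 2] proved that stochastic first-order methods need $\Omega(\varepsilon^{-2}\ln\ln\rho)$ gradients. Lawrence, Kalinsky, Bradfield, Carmon and Hinder [15] then showed that $O(\varepsilon^{-2})$ samples suffice if one can solve norm-regularized empirical risk minimization (ERM) exactly. They concluded that the sample and computational complexities of parameter-free optimization are separated.

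However, the lower bound covers only methods that evaluate a single gradient of each sample. An implementation that holds a sample in memory can evaluate a second gradient at twice the cost. The underlying question therefore remained open: can a parameter-free method match tuned SGD in accuracy, samples and running time simultaneously?

**Our contributions.** We answer this question affirmatively. Specifically, we

1. Develop a linear-time method with two gradient evaluations per sample whose leading error term does not depend on $\rho$ (Theorem 1). The separation in [15] is thus specific to the one-gradient model.
2. Prove that $\Theta(\varepsilon^{-2}\ln(1/\delta)+\varepsilon^{-1}\ln\ln\rho)$ samples are necessary and sufficient with two gradients per sample, or any larger constant number (Theorems 2 and 3). Adaptivity is free up to $\rho=\exp(\exp(1/\varepsilon))$.
3. Show that, by revisiting samples, the same number of gradient evaluations attains the known-parameter sample complexity for every $\rho$ (Corollary 1).
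4. Extend the two-gradient guarantee to a loosely known Lipschitz constant. This recovers the Euclidean and $\ell_1$ rates of [15, Theorem 2] without ERM (Corollary 2).

| Access to each sample | Samples | Gradient evaluations | Reference |
|---|---|---|---|
| One gradient, $R^\star$ known | $\Theta(\varepsilon^{-2})$ | same | [17] |
| One gradient | $\Omega(\varepsilon^{-2}\ln\ln\rho)$ | same | [7] |
| Entire function | $\Theta(\varepsilon^{-2})$ | not analyzed (exact ERM) | [15] |
| Two gradients | $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\ln\ln\rho)$ | same order | Theorems 2, 3 |
| Any number of gradients | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2}+\varepsilon^{-1}\ln\ln\rho)$ | Corollary 1 |

*Table 1: Cost of reaching suboptimality $\varepsilon LR^\star$ with constant probability in the Euclidean norm.*

### 1.1 Related work

**Parameter-free optimization.** The price of adaptivity [7] compares a method's error with the optimal known-parameter error. For expected error it is $\Theta(\sqrt{\ln\rho})$, even with full access to the samples [16, 7]. Our guarantees must therefore be stated in probability. In that setting, Carmon and Hinder [6] obtain a doubly logarithmic price. Other works [2, 13, 20] treat further unknown parameters with logarithmic overheads. Kreisler, Carmon and Hinder [14] adapt to both $L$ and $R^\star$ by clipping model outputs. They treat gradient and sample complexity separately, and their sample-optimal method builds on [15].

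**Exact gradients.** For noiseless nonsmooth problems, the best price recorded in [7, Section 1.2] is $O(\sqrt{\ln\ln(\rho n)})$. D-Adaptation [10] avoids logarithmic factors only asymptotically. Theorem 2 gives a constant price in this setting too, whenever $\ln\ln\rho=O(\sqrt n)$.

**Variance reduction.** Our gradient estimator has the form of the SVRG estimator [12], and our oracle is the standard two-query oracle [1]. Those works use smoothness to make a difference of gradients small. We instead use convexity to control the sign of one component of the difference. This is inspired by Carmon, Livni and Yehudayoff [5], who analyze ERM by splitting a convex loss into a linear part and a nonnegative remainder.

**Online learning and search.** We use the reductions of Cutkosky and Orabona [9] to remove constraints and to learn direction and magnitude separately. Our magnitude update is the Prod update [8]. The search in Section 3 combines ideas from probabilistic bisection [4] and sleeping experts [11]. Penalizing the norm at the level of the gradient noise comes from [15].

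### 1.2 Notation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\mathcal B(r)=\{x:\|x\|\le r\}$. The domain $\mathcal X$ is closed, convex and contains the origin. Each $f(\cdot;S)$ is convex on $\mathcal X$, with subgradients satisfying $\|\nabla f(x;S)\|_*\le L$. We write $F(x)=\mathbb E f(x;S)$, $F^\star=\min_{\mathcal X}F$, and $R^\star$ for the smallest norm of a minimizer.

The fresh sample in round $t$ is $f_t$, and $\mathbb E_t$ conditions on all earlier rounds. All selections are taken to be measurable. We write $a\vee b=\max\{a,b\}$ and assume $\delta\in(0,1/4]$ and $\rho\ge16$.

A **two-point method** processes samples one at a time. For each, it chooses at most two points of $\mathcal X$ in advance and receives the subgradients there. It uses no function values.

The geometry enters through one assumption.

**Assumption 1.** There are $\kappa\ge1$ and a deterministic online learner with the following property. Given $N$ and $G$, on any vectors with $\|g_t\|_*\le G$, its predictions $w_t\in\mathcal B(1)$ satisfy
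$$
\sum_{t\le\tau}\langle g_t,w_t-w\rangle\le\kappa G\sqrt N\qquad\text{for all }\tau\le N,\ w\in\mathcal B(1).
$$

Projected gradient descent gives $\kappa=1$ for the Euclidean norm. Exponential weights gives $\kappa=\sqrt{2\ln(2d)}$ for the $\ell_1$ norm [18]. Define
$$
N(a,\delta)=\left\lceil\big(\kappa+\sqrt{\ln(1/\delta)}\big)^2/a^2\right\rceil .
$$

We only compete with points of norm at most $\rho$. Unless stated otherwise, we therefore divide $f$ by $L$ and intersect $\mathcal X$ with $\mathcal B(\rho)$, so that **$L=1$ and $\mathcal X\subseteq\mathcal B(\rho)$**.

Let $\Pi z$ be a nearest point of $\mathcal X$ to $z$, and let $\nu(z)$ be a subgradient of $\operatorname{dist}(z)=\|z-\Pi z\|$. Then
$$
\|\nu(z)\|_*\le1,\qquad \|\Pi z-c\|\le2\|z-c\|\quad\text{for all }c\in\mathcal X.
$$
A *basic operation* is a learner step, an evaluation of $\Pi$ and $\nu$, or an elementary vector operation. Each takes $O(d)$ time for unconstrained Euclidean problems.

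**Paper outline.** Section 2 presents our two-point method. Section 3 reduces its dependence on $\rho$ to an additive $\ln\ln\rho$ term and derives the corollaries. Section 4 proves the lower bound. Appendix A states the concentration inequalities we use.

## 2 Perfect adaptivity with two gradients per sample

### 2.1 Why does a second gradient help?

Write an iterate as a center plus a magnitude times a direction. Learning the direction costs $O(\sqrt N)$ regret, independently of $\rho$. The dependence on $\rho$ comes from learning the magnitude. It is governed by the sum of squares of the *radial* gradients, that is, the gradient components along the current direction.

Now subtract the gradient of the same sample near the center, and add back an estimate of its mean. If that mean is small, convexity makes the radial gradients almost nonnegative. The direction learner also guarantees that their sum is at most $O(\sqrt N)$. Bounded, almost nonnegative numbers with a small sum have a small sum of squares. Learning the magnitude therefore becomes a lower-order cost.

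To make this precise with constraints, define for all $z\in\mathbb R^d$
$$
h_t(z)=\nabla f_t(\Pi z)+\nu(z),\qquad H(z)=\mathbb E\,h_t(z).
$$
Note that $\|h_t(z)\|_*\le2$.

**Lemma 1.** For all $y,z\in\mathbb R^d$ and $c,u\in\mathcal X$,
$$
f_t(\Pi z)-f_t(u)\le\langle h_t(z),z-u\rangle,\qquad \operatorname{dist}(z)\le\langle\nu(z),z-u\rangle, \tag{1}
$$
$$
\langle h_t(y),z-c\rangle\le f_t(\Pi z)-f_t(c)+2\operatorname{dist}(z)+4\|y-c\|, \tag{2}
$$
$$
\langle h_t(z)+2\nu(z)-h_t(y),z-c\rangle\ge-4\|y-c\|. \tag{3}
$$

*Proof.* The second inequality in (1) holds because $\operatorname{dist}$ is convex and vanishes at $u$. The first then follows from
$$
f_t(\Pi z)-f_t(u)\le\langle\nabla f_t(\Pi z),\Pi z-u\rangle\le\langle\nabla f_t(\Pi z),z-u\rangle+\operatorname{dist}(z).
$$
Applying (1) at $y$ with $u=\Pi z$, and using that $f_t$ is Lipschitz, gives
$$
\langle h_t(y),\Pi z-y\rangle\le f_t(\Pi z)-f_t(\Pi y)\le f_t(\Pi z)-f_t(c)+2\|y-c\|.
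$$
Adding $\langle h_t(y),z-\Pi z\rangle\le2\operatorname{dist}(z)$ and $\langle h_t(y),y-c\rangle\le2\|y-c\|$ proves (2). Finally, (3) follows from (2) and from (1) with $u=c$. ∎

### 2.2 Probing a ball

We repeatedly use the following subroutine, for a center $c\in\mathcal X$ and a radius $r>0$.

> **Probe$(c,r,a,\delta)$.** Run the learner for $N=N(a,\delta)$ rounds. In round $t$, set $z_t=c+rw_t$ and feed it $h_t(z_t)$. Return the points $z_1,\dots,z_N$ and the averages
> $$\bar x=\frac1N\sum_t\Pi z_t,\qquad \bar h=\frac1N\sum_t h_t(z_t).$$

The *error* of a probe is $e=\bar h-\frac1N\sum_tH(z_t)$.

**Lemma 2.** We have $\|\bar x-c\|\le2r$. With probability at least $1-2\delta$, we also have $\|e\|_*\le2a$ and
$$
F(\bar x)-F(u)\le(\|u-c\|-r)\|\bar h\|_*+2a(\|u-c\|+r)\qquad\text{for all }u\in\mathcal X. \tag{4}
$$

*Proof.* The first claim follows from $\|\Pi z_t-c\|\le2r$. The noise $h_t(z_t)-H(z_t)$ equals the centered value of $\nabla f_t(\Pi z_t)$. Hence Lemma 7(a,c) gives, with probability at least $1-2\delta$,
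$$
\|e\|_*\le2a,\qquad \sum_t\langle H(z_t)-h_t(z_t),w_t\rangle\le\sqrt{2N\ln(1/\delta)}.
$$
Assumption 1 gives $\sum_t\langle h_t(z_t),w_t\rangle\le2\kappa\sqrt N-N\|\bar h\|_*$. By convexity and (1),
$$
\begin{aligned}
F(\bar x)-F(u)&\le\frac rN\sum_t\langle H(z_t),w_t\rangle-\langle\bar h-e,u-c\rangle\\
&\le r(2a-\|\bar h\|_*)+(\|\bar h\|_*+2a)\|u-c\|. \qquad∎
\end{aligned}
$$

### 2.3 Our two-point method

Algorithm 1 first finds a center by a low-accuracy search. It then finds a tight cluster of nearby points, called *anchors*, whose average gradient is small. Finally, it learns direction and magnitude using the anchors as control variates.

> **Algorithm 1: TwoPointMethod**
>
> **Input:** $a\in(0,2^{-24}]$, $\delta$, and an integer $K\ge1$ with $\mathcal X\subseteq\mathcal B(2^K)$.
>
> Set $\gamma=a^{1/3}$, $\xi=30\gamma$, $\omega=2^{-14}$, $b=\ln\frac{K+2}{\delta}$, and
> $$N=N(a,\delta)\vee\left\lceil\frac{(K+2)^2\xi b}{\omega^2a^2}\right\rceil,\qquad \eta=\frac{\omega}{\sqrt{\xi Nb}}.$$
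>
> 1. For $r=1,2,4,\dots,2^{K+1}$, run Probe$(0,r,\gamma^2,\frac{\delta}{K+2})$. Stop at the first probe with $\|\bar h\|_*\le8\gamma^2$, or else at the last one. Let $r_1$ be its radius and $c$ its average point.
> 2. Run Probe$(c,\gamma r_1,a,\delta)$. Keep its points as anchors, together with its average $\bar h$.
> 3. Start a new learner. For $t=1,\dots,N$, draw a uniformly random anchor $y_t$ and set
> $$z_t=c+r_tw_t,\qquad g_t=h_t(z_t)+2\nu(z_t)-h_t(y_t)+\bar h,\qquad Y_t=\langle g_t,w_t\rangle+5a.$$
> Feed $g_t$ to the learner. Let $r_{t+1}$ be $r_t(1-\eta Y_t)$ clipped to $[r_1,2^{K+1}]$.
>
> **Output:** $\hat x=\frac1N\sum_t\Pi z_t$.

**Stages 1 and 2: Finding the anchors.**

**Lemma 3.** With probability at least $1-4\delta$, the following hold.

(a) $\|c\|\le2r_1$. If $r_1>1$, some $x'\in\mathcal X$ with $\|x'\|\le r_1$ satisfies $F(x')\le F(u)-\gamma^2r_1/2$ for all $u\in\mathcal X\cap\mathcal B(r_1/4)$.

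(b) The probe in Stage 2 has $\|\bar h\|_*\le26\gamma$ and $\|e\|_*\le2a$.

*Proof.* By a union bound, assume Lemma 2 holds for every probe. It gives $\|c\|\le2r_1$ and $\|e\|_*\le2a$.

If a Stage 1 probe of radius $r$ has $\|\bar h\|_*>8\gamma^2$, then (4) gives
$$
F(\bar x)-F(u)\le-4\gamma^2r+3\gamma^2r=-\gamma^2r\qquad\text{for all }u\in\mathcal X\cap\mathcal B(r/2).
$$
Taking $r=r_1/2$ proves (a). The display is impossible for $r=2^{K+1}$, since then we may take $u=\bar x$. Hence the selected probe has $\|\bar h\|_*\le8\gamma^2$, and (4) yields
$$
F(c)-F(u)\le24\gamma^2r_1\qquad\text{for all }u\in\mathcal X\cap\mathcal B(3r_1).
$$
The average point $\bar x$ of Stage 2 lies in $\mathcal B(3r_1)$. Applying (4) to that probe with $u=c$ gives
$$
\gamma r_1\|\bar h\|_*\le F(c)-F(\bar x)+2a\gamma r_1\le26\gamma^2r_1. \qquad∎
$$

**Stage 3: Learning direction and magnitude.**

**Lemma 4.** Condition on an outcome of Stages 1 and 2 satisfying Lemma 3(b). With probability at least $1-2\delta$,
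$$
F(\hat x)+a\|\hat x-c\|\le\min_{u\in\mathcal X}\big\{F(u)+30a(\|u-c\|\vee r_1)\big\}.
$$

*Proof.* Let $u$ attain the minimum, and put $R=\|u-c\|\vee r_1\in[r_1,2^{K+1}]$. Both are fixed before Stage 3. Write $x_t=\Pi z_t$ and $r_{\max}=\max_{t\le N}r_t$. The parameter choices ensure
$$
13a\le\xi\le1,\qquad b\le\xi N,\qquad \eta\le\omega,\qquad \frac{K+2}{\eta}\le aN,\qquad 27\eta\xi N\le\sqrt N\le aN. \tag{5}
$$

*The radial gradients have a small sum of squares.* We have $\|g_t\|_*\le8$ and $|Y_t|\le9$. Dividing (3) by $r_t\ge r_1$ gives
$$
Y_t\ge-4\gamma-\|\bar h\|_*\ge-\xi .
$$
Assumption 1 with $w=0$ gives $\sum_tY_t\le13aN\le\xi N$. Since $|Y_t|\le Y_t+2\xi$, it holds deterministically that
$$
\sum_{t\le N}Y_t^2\le9\sum_{t\le N}(Y_t+2\xi)\le27\xi N. \tag{6}
$$

*Regret.* Let $D(r)=R\ln(R/r)-R+r$. This function is convex and minimized at $R$, so clipping does not increase it. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$,
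$$
D(r_t)-D(r_{t+1})\ge R\ln(1-\eta Y_t)+\eta r_tY_t\ge\eta Y_t(r_t-R)-\eta^2RY_t^2 .
$$
Also $D(r_1)\le(K+1)R$ and $D(r)\ge r/2-R$. Summing and using (5) and (6), for every $0\le\tau\le N$,
$$
\sum_{t\le\tau}Y_t(r_t-R)+\frac{r_{\tau+1}}{2\eta}\le2aRN .
$$
Next, observe that
$$
\langle g_t,z_t-u\rangle+5ar_t=Y_t(r_t-R)+5aR+R\Big\langle g_t,w_t-\frac{u-c}{R}\Big\rangle .
$$
By Assumption 1, the last terms sum to at most $8aRN$. Hence
$$
\sum_{t\le\tau}\big(\langle g_t,z_t-u\rangle+5ar_t\big)+\frac{r_{\tau+1}}{2\eta}\le15aRN. \tag{7}
$$

*Concentration.* The summand in (7) also equals $r_tY_t+\langle g_t,c-u\rangle$. By Lemma 7(a), with probability at least $1-\delta$,
$$
\sum_{t\le\tau}\langle\mathbb E_tg_t-g_t,c-u\rangle\le12aRN\qquad\text{for all }\tau\le N.
$$
Let $\zeta=\frac1{18}\sqrt{b/(\xi N)}\le\frac1{18}$. For each $\bar r\in\{1,2,4,\dots,2^{K+1}\}$, apply Lemma 7(b) to $\zeta\min\{r_t/\bar r,1\}Y_t$ with failure probability $\delta/(K+2)$. On the intersection of these events, choose $\bar r\in[r_{\max},2r_{\max}]$. By (6), for all $\tau\le N$,
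$$
\sum_{t\le\tau}r_t(\mathbb E_tY_t-Y_t)\le2r_{\max}\Big(27\zeta\xi N+\frac b\zeta\Big)\le\frac{40\omega r_{\max}}{\eta}.
$$
Moreover, $\mathbb E_tg_t=H(z_t)+2\nu(z_t)+e$, so (1) implies
$$
\langle\mathbb E_tg_t,z_t-u\rangle\ge F(x_t)-F(u)-2a(r_t+R).
$$
Substituting these three bounds into (7) gives, for all $0\le\tau\le N$,
$$
\sum_{t\le\tau}\big(F(x_t)-F(u)+3ar_t\big)+\frac{r_{\tau+1}}{2\eta}\le29aRN+\frac{40\omega r_{\max}}{\eta}. \tag{8}
$$

*Eliminating $r_{\max}$.* The choice of $u$ and the bound $\|x_t-c\|\le2r_t$ imply $F(u)-F(x_t)\le60ar_t$. Apply (8) at a time $\tau$ with $r_{\tau+1}=r_{\max}$. Since $40\omega\le1/4$,
$$
\frac{r_{\max}}{4\eta}\le29aRN+60a\sum_{t\le N}r_t .
$$
As $160\cdot60\,\omega\le1$, the last term of (8) is at most $aRN+a\sum_{t\le N}r_t$. Taking $\tau=N$ in (8) now gives
$$
\frac1N\sum_{t\le N}\big(F(x_t)+2ar_t\big)\le F(u)+30aR.
$$
Convexity and $\|x_t-c\|\le2r_t$ complete the proof. ∎

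**Theorem 1.** Algorithm 1 is a two-point method that uses
$$
O\Big(\big(\kappa^2+\ln\tfrac1\delta\big)\big(a^{-2}+K^3a^{-5/3}\big)\Big)
$$
samples and $O(1)$ basic operations per sample. With probability at least $1-6\delta$,
$$
F(\hat x)+a\|\hat x\|\le F(u)+300a(\|u\|\vee1)\qquad\text{for all }u\in\mathcal X .
$$

*Proof.* Stage 1 uses $O((\kappa^2+\ln\frac1\delta)K^2a^{-4/3})$ samples, and the other two stages use at most $N$ each. This gives the sample bound.

Lemmas 3 and 4 imply, for all $u\in\mathcal X$,
$$
F(\hat x)+a\|\hat x\|\le F(u)+30a\|u\|+62ar_1. \tag{9}
$$
This suffices if $r_1=1$ or $\|u\|>r_1/4$. Otherwise, apply (9) to the point $x'$ of Lemma 3(a). Its right-hand side is at most $F(u)-\gamma^2r_1/2+92ar_1\le F(u)$, because $\gamma^2\ge256a$. ∎

Theorem 1 already matches tuned SGD whenever $\ln\rho\le a^{-1/9}$. Within this range, the price of adaptivity for one-gradient methods is unbounded as $a\to0$.

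## 3 Adapting over a doubly exponential range

To handle larger $\rho$, we first narrow the range of radii and then call Algorithm 1. Fix $\varepsilon=2^{-T}$ for an integer $T\ge9$. Define the average slope
$$
\sigma(r)=\frac1r\Big(F(0)-\min_{\mathcal X\cap\mathcal B(r)}F\Big).
$$
It lies in $[0,1]$, is at most $\rho/r$, and is nonincreasing by convexity. Set
$$
Q=64/\varepsilon,\qquad R_k=Q^k,\qquad \sigma_k=\sigma(R_k),\qquad J=\lceil\log_Q\rho\rceil .
$$

We locate where $\sigma$ drops to $\varepsilon$ in $T$ phases, with targets $\lambda=\frac12,\frac14,\dots,\varepsilon$. Within a phase, call an index $k$ **flat** if $\sigma_{k+1}\le\lambda$, and **steep** if $\sigma_k\ge\lambda/32$. An index can be both, and every $k\ge J$ is flat.

A phase starts from an index $j$ with $\sigma_j\le2\lambda$. It *succeeds* if it returns a flat index $k\ge j$ such that either $k=j$ or $k-1$ is steep. The next phase then starts from $k+1$. The first phase starts from $j=0$.

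### 3.1 Collecting evidence about many radii at once

Each phase begins with Probe$(0,R_j,\lambda/32,\delta)$, whose points serve as anchors. Since $F(0)-F(\bar x)\le2R_j\sigma_j$, Lemma 2 with $u=0$ gives, with probability at least $1-2\delta$,
$$
\|\bar h\|_*\le5\lambda,\qquad \|e\|_*\le\lambda/16. \tag{10}
$$

We then run at most $N$ rounds over a finite set $I$ of indices, each at least $j$. In round $t$, we use the past to choose

- an index $m_t\in I$ and a direction $w_t\in\mathcal B(1)$;
- weights $\theta_{k,t},\theta'_{k,t}\in[0,1]$, with $\theta_{k,t}=0$ for $k<m_t$ and $\theta'_{k,t}=0$ for $k>m_t$.

We draw a uniformly random anchor $y_t$, and use two gradient evaluations to form the convex function
$$
\ell_t(w)=\big(\langle h_t(R_{m_t}w_t)-h_t(y_t),w\rangle\vee0\big)+\langle\bar h,w\rangle .
$$
Its subgradients have dual norm at most $6$. Under (10), $\ell_t+5\lambda\in[0,9]$ on $\mathcal B(1)$.

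Each $k\in I$ has a learner, which predicts $w_{k,t}$ and is fed $\theta_{k,t}\nabla\ell_t(w_{k,t})$. We maintain the running sums
$$
U_k=\sum_t\theta_{k,t}\Big(\ell_t(w_{k,t})+\frac\lambda2\Big),\qquad V_k=-\sum_t\theta'_{k,t}\Big(\ell_t(w_t)+\frac\lambda4\Big).
$$
The first grows when learner $k$ fails to find a descent direction. The second grows when descent is observed at radius $R_k$ or beyond.

**Lemma 5.** Assume (10), and let $A=500\ln(2|I|/\delta)$. With probability at least $1-\delta$, at all times and for all $k\in I$,
$$
U_k>6\kappa\sqrt N+A\implies k\text{ is flat},\qquad V_k>A\implies k\text{ is steep}.
$$

*Proof.* For any adapted $P_t\in[0,9]$ and either fixed sign, Lemma 7(b) applied to $\pm P_t/400$ gives
$$
\pm\sum_t(\mathbb E_tP_t-P_t)\le\frac1{40}\sum_tP_t+\frac45A \tag{11}
$$
at all times, with failure probability at most $\delta/(2|I|)$. We use (11) at most twice per index.

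Suppose $k$ is not flat. Let $u$ minimize $F$ over $\mathcal X\cap\mathcal B(R_{k+1})$, and put $w^\star=u/R_{k+1}$. If $m_t\le k$, both query points lie in $\mathcal B(R_k)$. By (2) with $z=u$ and $c=0$, the inner product of either gradient with $w^\star$ is at most
$$
C_t=\frac{f_t(u)-f_t(0)}{R_{k+1}}+\frac4Q .
$$
Hence $\ell_t(w^\star)\le C_t+\langle\bar h-h_t(y_t),w^\star\rangle$, and
$$
\mathbb E_t\ell_t(w^\star)\le-\sigma_{k+1}+\frac4Q+\|e\|_*\le-\frac{7\lambda}{8}.
$$
Take $P_t=\theta_{k,t}(\ell_t(w^\star)+5\lambda)$, so that $\mathbb E_tP_t\le\frac{33}8\lambda\theta_{k,t}$. Then (11) gives $\sum_tP_t\le\frac92\lambda\sum_t\theta_{k,t}+A$. Equivalently, $\sum_t\theta_{k,t}(\ell_t(w^\star)+\lambda/2)\le A$. Adding the regret of learner $k$ gives $U_k\le6\kappa\sqrt N+A$.

Suppose $k$ is not steep. If $m_t\ge k$, then (1) with $u=0$ gives
$$
\mathbb E_t\ell_t(w_t)\ge\langle H(R_{m_t}w_t)+e,w_t\rangle\ge-2\sigma_{m_t}-\frac\lambda{16}\ge-\frac\lambda8 .
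$$
Take $P_t=\theta'_{k,t}(\ell_t(w_t)+5\lambda)$, so that $\mathbb E_tP_t\ge\frac{39}8\lambda\theta'_{k,t}$. Since $\frac{40}{41}\cdot\frac{39}8\ge\frac{19}4$, (11) gives $\sum_tP_t\ge\frac{19}4\lambda\sum_t\theta'_{k,t}-A$. Equivalently, $V_k\le A$. ∎

Crucially, the union bound adds only $O(\ln|I|)$ to the thresholds, and this term is not multiplied by $\sqrt N$.

### 3.2 Two ways to choose the queries

If $j\ge J$, the phase returns $j$. Otherwise it uses one of two rules.

**Weighted search.** Let $I=\{j,\dots,J-1\}$ and $\beta=1/4500$. Before each round, form the probability vector $\pi_k\propto\exp(-\beta(U_k+V_k))$. Choose $m_t$ and the weights so that
$$
\theta_{k,t}=\begin{cases}0&k<m_t\\1&k>m_t\end{cases},\qquad \sum_k\pi_k\theta_{k,t}=0.51,\qquad \theta'_{k,t}=1-\theta_{k,t}.
$$
A fractional weight at $m_t$ makes this possible. Use the direction $w_t=\sum_k\pi_k\theta_{k,t}w_{k,t}/0.51$.

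**Sweeping.** Start at the smallest index of $I$, and move to the next whenever the current index $m$ has $V_m>A$. Use
$$
\theta_{k,t}=\mathbf 1\{k\ge m_t\},\qquad \theta'_{k,t}=\mathbf 1\{k=m_t\},\qquad w_t=w_{m_t,t}.
$$
All learners with $k\ge m_t$ have identical histories, so a sweep runs only one learner.

**Lemma 6.** (a) With weighted search, a phase succeeds with probability at least $1-3\delta$ using
$$
O\left(\frac{\kappa^2+\ln(1/\delta)}{\lambda^2}+\frac{\ln\ln\rho}{\lambda}\right)
$$
samples.

(b) Suppose $\ln\rho\le\varepsilon^{-B}$ for a constant $B$. With repeated sweeps, a phase succeeds with probability $1-O(\delta)$ using $O\big((\kappa^2+\ln\frac1\delta)/(\varepsilon\lambda)\big)$ samples and $O(1)$ basic operations per sample.

*Proof.* Assume (10) and the conclusion of Lemma 5.

(a) Fix a round and drop $t$ from the weights. Let
$$
P_k=\ell_t(w_{k,t})+5\lambda,\qquad P=\ell_t(w_t)+5\lambda,\qquad \bar P=\sum_k\pi_k\theta_kP_k/0.51 .
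$$
Convexity gives $0\le P\le\bar P$. The increment of $U_k+V_k$ is
$$
\Delta_k=\theta_k(P_k-4.5\lambda)-(1-\theta_k)(P-4.75\lambda).
$$
Therefore $|\Delta_k|\le9$, and
$$
\sum_k\pi_k\Delta_k\ge0.02(\bar P+\lambda),\qquad \sum_k\pi_k\Delta_k^2\le9\sum_k\pi_k|\Delta_k|\le45(\bar P+\lambda).
$$
Using $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we get $\sum_k\pi_k\exp(-\beta\Delta_k)\le1-\beta\lambda/100$. The sum $\sum_k\exp(-\beta(U_k+V_k))$ starts at $|I|$ and shrinks by this factor each round. After $N$ rounds, every index satisfies
$$
U_k+V_k\ge\lambda N/100-4500\ln|I| .
$$
For a suitable $N=O(\kappa^2/\lambda^2+A/\lambda)$, this exceeds $6\kappa\sqrt N+2A$. Lemma 5 then certifies every index as flat or steep. Return the smallest index certified as flat, or $J$ if there is none.

(b) Maintain indices $k_-<k_+$, initially $j-1$ and $J$. The invariant is that $k_+$ is flat, and that $k_-$ is steep or equals $j-1$. Let $M=\lceil\varepsilon^{-1/2}\rceil$. Choose $I$ to consist of fewer than $M$ interior indices that split $[k_-,k_+]$ into gaps of length at most $\lceil(k_+-k_-)/M\rceil$, and sweep over $I$.

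Every index that the sweep leaves is steep. If it leaves the last index, that index becomes $k_-$.

Otherwise it is at some $k\in I$ after $N$ rounds. Each $V_m$ grows by at most $3$ per round, so $V_m\le A+3$ for all $m$. Thus
$$
U_k=\frac{\lambda N}4-\sum_{m\in I}V_m\ge\frac{\lambda N}4-M(A+3).
$$
For a suitable $N=O(\kappa^2/\lambda^2+MA/\lambda)$, this certifies $k$ as flat. Then $k$ becomes $k_+$, and its predecessor in $I\cup\{k_-\}$ becomes $k_-$.

The initial gap is at most $\varepsilon^{-B}+2$, so $O(B+1)$ sweeps reduce it to one. Return $k_+$. The sample bound follows from $MA=O(\ln(1/\delta)/\varepsilon)$ and $\lambda\ge\varepsilon$. ∎

### 3.3 The main guarantee

We state the result for general $L$ and $\mathcal X$. Let $c_0=2^{-24}$.

**Theorem 2.** Suppose Assumption 1 holds, and let $\varepsilon\in(0,1)$. There is a two-point method that uses
$$
O\left(\frac{\kappa^2+\ln(1/\delta)}{\varepsilon^2}+\frac{\ln\ln\rho}{\varepsilon}\right) \tag{12}
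$$
samples and returns $\hat x\in\mathcal X$ such that, with probability at least $1-\delta$,
$$
F(\hat x)+c_0\varepsilon L\|\hat x\|\le F(u)+\varepsilon L(\|u\|\vee1)\qquad\text{for all }u\in\mathcal X\cap\mathcal B(\rho). \tag{13}
$$
In particular, $F(\hat x)-F^\star\le\varepsilon L(R^\star\vee1)$ if $R^\star\le\rho$.

If $\ln\rho\le\varepsilon^{-B}$ for a constant $B$, a two-point method attains (13) with $O((\kappa^2+\ln\frac1\delta)/\varepsilon^2)$ samples and $O(1)$ basic operations per sample. Here the implied constants depend only on $B$.

*Proof.* Normalize as in Section 1.2. It suffices to treat $\varepsilon=2^{-T}$ with $T\ge9$, and to prove with probability $1-O(\delta)$ that
$$
F(\hat x)+a\|\hat x\|\le F(u)+2\varepsilon(\|u\|\vee1)\quad\text{for all }u\in\mathcal X,\qquad a=2^{-15}\varepsilon .
$$
Rescaling $\vareps$-independent constants in $\varepsilon$ and $\delta$ then gives the statement.

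Run the $T$ phases, using confidence parameter $\delta\varepsilon/\lambda$ for target $\lambda$. The failure probabilities sum to $O(\delta)$. For $\lambda=2^s\varepsilon$, this choice adds $s\ln2$ to $\ln(1/\delta)$. Since $\sum_ss2^{-s}$ converges, the costs in Lemma 6 sum to the claimed bounds.

Assume all phases succeed, and let $j$ be one more than the index returned by the last. Then $\sigma_j\le\varepsilon$ and $j\ge T$. If $j>T$, consider the last phase that returned an index $k$ larger than its starting index. It certified $\sigma_{k-1}\ge\varepsilon/32$, and each later phase advanced by one, so $j\le k+T$. Therefore, with $i=(j-T-2)\vee0$,
$$
i=0\qquad\text{or}\qquad\sigma_{i+1}\ge\varepsilon/32 .
$$

Run Algorithm 1 with accuracy $a$ on $\mathcal X\cap\mathcal B(R_j)$, taking $R_i$ as the unit of length. Its range parameter is $K\le(T+2)(T+6)$. Thus $K^3a^{1/3}=O(1)$, and it uses $O((\kappa^2+\ln\frac1\delta)/\varepsilon^2)$ samples. Since $300a\le\varepsilon/64$, Theorem 1 gives
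$$
F(\hat x)+a\|\hat x\|\le F(v)+\frac{\varepsilon}{64}(\|v\|\vee R_i)\qquad\text{for all }v\in\mathcal X\cap\mathcal B(R_j).
$$
Given $u\in\mathcal X$, choose $v$ as follows.

- If $\|u\|>R_j$, take $v=0$ and use $F(0)\le F(u)+\sigma_j\|u\|\le F(u)+\varepsilon\|u\|$.
- If $i>0$ and $\|u\|<R_i$, let $v$ minimize $F$ over $\mathcal X\cap\mathcal B(R_{i+1})$. The right-hand side is at most $F(0)-\varepsilon R_{i+1}/64=F(0)-R_i\le F(u)$.
- Otherwise, take $v=u$.

Each case gives the required bound. ∎

For unconstrained Euclidean problems, the second part of Theorem 2 matches the samples, gradient evaluations and arithmetic of tuned SGD up to constant factors.

### 3.4 Optimal sample complexity for every $\rho$

If samples may be revisited, the term $\varepsilon^{-1}\ln\ln\rho$ need not be paid in data. We use the localization argument of [15, Lemma 2], with Theorem 2 in place of exact ERM.

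**Corollary 1.** Suppose $R^\star\le\rho$. Suboptimality $O(\varepsilon L(R^\star\vee1))$ is attainable with probability at least $1-\delta$ using $O((\kappa^2+\ln\frac1\delta)/\varepsilon^2)$ samples. The number of gradient evaluations is bounded by (12).

*Proof.* Normalize as before. Draw $N(c_0\varepsilon/4,\delta)$ samples and let $\bar F$ be their average. Run Theorem 2 on the uniform distribution over them, so that its output $\hat x$ satisfies (13) for $\bar F$. Let $r=2\|\hat x\|\vee1$, and return the average point of Probe$(0,r,\varepsilon,\delta)$ on fresh samples.

For $\Lambda\in\{0,3\varepsilon\}$, let $u_\Lambda$ minimize $F+\Lambda\|\cdot\|$ over $\mathcal X$, with $\|u_0\|=R^\star$. Extend each sample to a convex $1$-Lipschitz function on $\mathbb R^d$. For such functions, every subgradient of the expectation is an expectation of subgradients [3]. The optimality condition thus supplies subgradients $g(S)$ at $u_\Lambda$ with
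$$
\langle\mathbb Eg(S),x-u_\Lambda\rangle\ge\Lambda(\|u_\Lambda\|-\|x\|)\qquad\text{for all }x\in\mathcal X .
$$
By convexity and Lemma 7(c), with probability at least $1-2\delta$, both values of $\Lambda$ satisfy
$$
\bar F(\hat x)-\bar F(u_\Lambda)\ge\Lambda(\|u_\Lambda\|-\|\hat x\|)-\frac{c_0\varepsilon}2(\|\hat x\|+\|u_\Lambda\|).
$$
Combine this with (13) at $u=u_\Lambda$. The case $\Lambda=0$ gives $r=O(R^\star\vee1)$, and the case $\Lambda=3\varepsilon$ gives $\|u_{3\varepsilon}\|\le r$. By Lemma 2, the returned point has objective value at most
$$
F(u_{3\varepsilon})+4\varepsilon r\le F^\star+3\varepsilon R^\star+4\varepsilon r .
$$
Rescaling $\delta$ completes the proof. ∎

### 3.5 Adapting to an unknown Lipschitz constant

**Corollary 2.** Suppose $R^\star\le\rho$ and only an upper bound $\hat L\ge L$ is known. With the resources of either part of Theorem 2, a two-point method attains, with probability at least $1-\delta$,
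$$
F(\hat x)-F^\star=O\big((\varepsilon L+\varepsilon^2\hat L)(R^\star\vee1)\big).
$$

*Proof.* Assume $\mathcal X\subseteq\mathcal B(\rho)$ and $\varepsilon=2^{-T}$. Start with the guess $M=\varepsilon\hat L$. For $s=T,T-1,\dots,0$, set $\varepsilon_s=2^{s/2}\varepsilon$ and $\delta_s=2^{-s-2}\delta$, and perform the following run.

1. Apply Theorem 2 with parameters $M,\varepsilon_s,\delta_s$.
2. Evaluate gradients of $\lceil2\ln(1/\delta_s)/(c_0\varepsilon_s\varepsilon)\rceil$ fresh samples at its output.
3. If a gradient of dual norm greater than $M$ appears at any point, abort this run and double $M$.

Return the output of the last completed run. One exists, because at most $T$ runs abort. The costs decay geometrically in $s$, up to factors linear in $s$, so their sum has the claimed order. Also $\varepsilon_s\le\sqrt\varepsilon$, so the second part of Theorem 2 applies with $2B$ in place of $B$.

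To analyze a run, define
$$
f^M(x;S)=\min_{y\in\mathcal X}\{f(y;S)+M\|x-y\|\}.
$$
This function is convex, $M$-Lipschitz and at most $f$ on $\mathcal X$. If $g=\nabla f(x;S)$ has $\|g\|_*\le M$, then $f^M(x';S)\ge f(x;S)+\langle g,x'-x\rangle$ for all $x'$. Hence $f^M$ and $f$ agree at $x$, and $g$ is a subgradient of both. A completed run therefore coincides with a run on $f^M$. Except with probability $\delta_s$, that run satisfies (13) for $F^M=\mathbb Ef^M$.

Let $p=\mathbb P_S(\|\nabla f(\hat x;S)\|_*>M)$. The probability that the run completes while $p>c_0\varepsilon_s\varepsilon/2$ is at most $\delta_s$. Exclude both failure events for every $s$, at a total cost of at most $\delta$. Each completed run then has $2\hat Lp\le c_0\varepsilon_sM$.

The difference $f-f^M$ is nonnegative and $2\hat L$-Lipschitz, and it vanishes at $\hat x$ with probability at least $1-p$. For a minimizer $x^\star$ of norm $R^\star$,
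$$
F(\hat x)-F^\star\le F^M(\hat x)-F^M(x^\star)+2\hat Lp(\|\hat x\|+R^\star)\le2\varepsilon_sM(R^\star\vee1).
$$
If run $s$ is the last to complete, the following $s$ runs abort. An abort requires the current guess to be below $L$, so $2^sM\le2L\vee\varepsilon\hat L$. Hence $\varepsilon_sM\le2\varepsilon L+\varepsilon^2\hat L$. ∎

In the Euclidean norm with $\ln\ln\rho=O(\sqrt{n\ln(1/\delta)})$, the bound reads
$$
O\left((R^\star\vee1)\left(L\sqrt{\frac{\ln(1/\delta)}n}+\hat L\,\frac{\ln(1/\delta)}n\right)\right).
$$
For the $\ell_1$ norm, $\ln(d/\delta)$ replaces $\ln(1/\delta)$. These are the rates of [15, Theorem 2]. Some dependence on $\hat L$ is unavoidable [7, Theorem 3].

## 4 A matching lower bound

The following bound allows a method to choose its queries adaptively and to return to earlier samples.

**Theorem 3.** Let $\varepsilon$ be below a sufficiently small universal constant. Suppose a method uses $n$ samples and accesses each through at most $q$ subgradient evaluations. Suppose also that
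$$
\mathbb P\big(F(\hat x)-F^\star\le\varepsilon(R^\star\vee1)\big)\ge1-\delta
$$
for every $1$-Lipschitz Euclidean problem with $R^\star\le\rho$. Then
$$
n=\Omega\left(\frac{\ln(1/\delta)}{\varepsilon^2}+\frac{\ln\ln\rho}{q\varepsilon}\right).
$$

*Proof.* For $L=1$ and $R^\star\le1$, the minimax $(1-\delta)$-quantile of the error is $\Theta((1+n/\ln(1/\delta))^{-1/2})$, even with full access to the samples [7, Proposition 1]. This gives the first term, which dominates when $\rho<256$.

For $\rho\ge256$, let $m=\lfloor\log_4\rho\rfloor$ and draw $k$ uniformly from $\{1,\dots,m\}$. On $\mathcal X=\mathbb R$, consider
$$
f(x;S)=-4\varepsilon x+S\big((x-4^k)\vee0\big),\qquad S\sim\operatorname{Bernoulli}(8\varepsilon).
$$
These functions are convex and $1$-Lipschitz, and $F(x)-F^\star=4\varepsilon|x-4^k|$. Success requires $|\hat x-4^k|\le4^{k-1}$. These intervals are disjoint, so a successful output determines $k$.

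Condition on $S_1,\dots,S_n$ and on the method's randomness, all of which are independent of $k$. Let $W=\sum_iS_i$. A query to a sample with $S_i=0$ has a fixed answer. A query to any other sample has two possible answers, taking the right derivative at the kink. Hence the output takes at most $2^{qW}$ values as $k$ varies.

Markov's inequality gives $\mathbb P(W>32\varepsilon n)\le1/4$. Therefore
$$
\frac34\le\mathbb P(\text{success})\le\frac14+\frac{2^{32q\varepsilon n}}m,
$$
which implies $n\ge\log_2(m/2)/(32q\varepsilon)$. ∎

Theorems 2 and 3 determine the Euclidean complexity for every constant $q\ge2$. A second gradient per sample improves the order of the complexity, while further constantly many gradients do not.

**Limitations.** Our constants are large, and we make no claim about practical performance. The methods store their anchors, which takes $O(nd)$ memory. Weighted search takes up to $O(\ln\rho)$ learner steps per sample, so we obtain linear time only when $\ln\rho\le\varepsilon^{-O(1)}$. We do not cover the coordinate-wise Lipschitz guarantee of [15]. Finally, with unrestricted reuse of samples, Theorem 3 shows that our number of gradient evaluations is optimal when $\ln\ln\rho=O(\ln(1/\delta)/\varepsilon)$. We leave its optimality for larger $\rho$ open.

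## Appendix A Well-known results

**Lemma 7.** Let $Z_t$ and $g_t$ be adapted scalar and vector sequences. Each of the following conclusions holds with probability at least $1-\delta$.

(a) If $|Z_t|\le G$, then
$$
\sum_{t\le\tau}(\mathbb E_tZ_t-Z_t)\le G\sqrt{2N\ln(1/\delta)}\qquad\text{for all }\tau\le N .
$$

(b) If $|Z_t|\le1/2$, then
$$
\sum_{t\le\tau}(\mathbb E_tZ_t-Z_t)\le\sum_{t\le\tau}Z_t^2+\ln(1/\delta)\qquad\text{for all }\tau .
$$

(c) If Assumption 1 holds, $\|g_t\|_*\le1$ and $N\ge N(a,\delta)$, then
$$
\Big\|\frac1N\sum_{t\le N}(g_t-\mathbb E_tg_t)\Big\|_*\le2a .
$$

*Proof.* Part (a) is the maximal Azuma–Hoeffding inequality.

For (b), the inequality $\exp(-z-z^2)\le1-z$ on $[-1/2,1/2]$ gives $\mathbb E_t\exp(\mathbb E_tZ_t-Z_t-Z_t^2)\le1$. Apply Ville's inequality to the product of these exponentials.

For (c), we follow [19]. Run the learner on $g_t-\mathbb E_tg_t$, whose dual norm is at most $2$. Assumption 1 gives
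$$
\Big\|\sum_t(g_t-\mathbb E_tg_t)\Big\|_*\le2\kappa\sqrt N+\sum_t\langle\mathbb E_tg_t-g_t,w_t\rangle .
$$
Applying (a) to $Z_t=\langle g_t,w_t\rangle$ bounds the right-hand side by $2aN$. ∎
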